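# Smooth backfitting with Hilbertian responses: an elementary proof of the main results

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Jeon and Park (2020) for additive regression with responses in a separable Hilbert space rests on one theorem: the additive maps form a closed subspace of the $L^2$ space of the kernel density estimator. We give a short proof. The space is an orthogonal sum of $d$ subspaces that one backfitting cycle annihilates and one subspace on which the cycle acts as a finite real matrix. Closedness, existence of the estimator and geometric convergence of the algorithm follow by linear algebra, assuming only that the marginal density estimators are positive. We then derive the asymptotic theory from one stability inequality. Under Jeon and Park's conditions for rates, which include a design density bounded away from zero and infinity, twice continuously differentiable components and bandwidths of order $n^{-1/5}$, we recover the pointwise, $L^2$ and uniform rates and the joint Gaussian limit at almost every point. Their additional condition for that limit is not needed.

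*MSC2020 subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Additive models, smooth backfitting, Hilbert spaces, alternating projections.

## 1. Introduction

Curves, densities and compositions can all be treated as points of a Hilbert space, so a single regression theory can serve them all. Let $\mathbb H\ne\{0\}$ be a real separable Hilbert space and let $d\ge2$. We consider the model

$$Y=m_0+\sum_{j=1}^d m_j(X_j)+\epsilon,\qquad \mathrm E(\epsilon\mid X)=0,\quad \mathrm E\,m_j(X_j)=0,\tag{1.1}$$

where $Y$ takes values in $\mathbb H$ and $X=(X_1,\dots,X_d)$ has a density $p$ on $[0,1]^d$.

Smooth backfitting was introduced by [11] for real responses and extended to (1.1) by Jeon and Park [9]. The central result of [9] is its Theorem 3.3. It says that the empirical space of additive maps is closed, that a backfitting cycle is a strict contraction on it, and that its elements have decompositions of controlled norm. The existence of the estimator, the convergence of the algorithm and the asymptotic theory are built on it.

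The route described in Section 3 of [9] has several stages. It uses a compactness theorem for integral operators on Lebesgue–Bochner spaces, a criterion for closed sums from [1], and the equivalence of the three assertions, which draws on [14]. A further step is needed for infinite-dimensional $\mathbb H$, where the operators are not compact.

Our proof uses none of these results. The kernel density estimator is a mixture of $n$ product densities, so maps of different predictors interact only through $n$ local averages. Splitting off these averages gives an orthogonal decomposition from which the theorem can be read. The whole argument is Section 3.1 and Appendix A.1. It requires only positive marginal density estimators, and it shows that the contraction factor does not depend on $\mathbb H$.

We also reprove the results that depend on this theorem, namely Theorems 3.4–3.6, 4.1 and 4.3 of [9], under the same or weaker conditions. For the asymptotic ones, we write the equations and constraints as one positive definite system and bound its solution pointwise. No series of iterated projections has to be analyzed. Centering at a smoothed version of $m_j$ lets one formula handle both the interior and the boundary bias. Beyond textbook analysis and probability, we quote only Bernstein's inequality in Hilbert space.

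Several ingredients have precedents. The closest to our reduction is [7], which expresses real-valued smooth backfitting through $n\times n$ smoother matrices and applies the convergence theory of [3]; see also [4]. The real weights in Section 2.5 of [9] point the same way. The closest earlier simplification is [6], which treats local linear fitting of real responses and proves closedness by Hilbert–Schmidt operators and induction. We know of no earlier proof of closedness by the decomposition given here. The projection interpretation, the centered integral kernels, the separate treatment of a boundary term and the passage from integral to uniform bounds go back to [11]. The backfitting operator is inverted directly in [15]. Lemma A.2 is a variant of an inequality of Stone [13], and Appendix A.4 uses the classical energy identity for Gauss–Seidel iteration. For extensions of [9], see [5, 8, 10].

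## 2. Bochner smooth backfitting

We use ordinary notation for the vector operations of $\mathbb H$ and fix an orthonormal basis $\{e_l\}$. Integrals of $\mathbb H$-valued maps are Bochner integrals. Unless indicated otherwise, each variable is integrated over $[0,1]$. The observations $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. copies of $(X,Y)$.

### 2.1. Spaces of additive maps

Let $K$ be a probability density vanishing outside $[-1,1]$, and write $K_h(u)=K(u/h)/h$. For bandwidths $h_j>0$, put

$$K_j(u,v)=\frac{K_{h_j}(u-v)}{\int K_{h_j}(t-v)\,dt},\qquad K_{ij}(u)=K_j(u,X_{ij}).$$

As in [9], the normalization $\int K_j(u,v)\,du=1$ is taken to hold throughout. The density estimator is

$$\hat p(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dK_{ij}(x_j).\tag{2.1}$$

For any density $q$ on $[0,1]^d$, we denote its one- and two-dimensional marginals by $q_j$ and $q_{jk}$.

Let $L_2^{\mathbb H}(\hat p)$ be the Hilbert space with inner product $\langle f,g\rangle_n=\int\langle f,g\rangle\hat p$ and norm $\|\cdot\|_n$. The maps that depend on $x_j$ alone form a subspace $L_j$. It is closed, being isometric to the complete space $L_2^{\mathbb H}(\hat p_j)$. Let $\hat\pi_j$ be the orthogonal projection onto $L_j$, and set

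$$S^{\mathbb H}(\hat p)=L_1+\dots+L_d,\qquad \hat T=(I-\hat\pi_d)\cdots(I-\hat\pi_1).$$

### 2.2. Integral equations and backfitting algorithm

For fixed $n$ we need only the first part of condition (S) of [9].

**CONDITION (S₀).** $\hat p_j(x)>0$ for all $x\in[0,1]$ and $1\le j\le d$.

Let $\tilde m_j=(n\hat p_j)^{-1}\sum_iK_{ij}Y_i$, and let $\bar Y$ be the sample mean. The Bochner smooth backfitting (B-SBF) estimators $\hat m_j\in L_j$ solve

$$\hat m_j(x)=\tilde m_j(x)-\bar Y-\sum_{k\ne j}\int\hat m_k(u)\frac{\hat p_{jk}(x,u)}{\hat p_j(x)}\,du,\qquad x\in[0,1],\tag{2.2}$$

subject to

$$\int\hat m_j\hat p_j=0,\qquad 1\le j\le d.\tag{2.3}$$

The estimator of $m=m_0+\sum_jm_j$ is $\hat m=\bar Y+\sum_j\hat m_j$.

The B-SBF algorithm starts from maps $\hat m_j^{[0]}\in L_j$ satisfying (2.3). In cycle $r$ it computes $\hat m_1^{[r]},\dots,\hat m_d^{[r]}$ in turn from the right side of (2.2), using $\hat m_k^{[r]}$ for $k<j$ and $\hat m_k^{[r-1]}$ for $k>j$. Integration against $\hat p_j$ shows that every iterate satisfies (2.3). We write $\hat m^{[r]}=\bar Y+\sum_j\hat m_j^{[r]}$.

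## 3. Existence and algorithm convergence

### 3.1. Projection operators

Assume (S₀) and put $w_{ij}=K_{ij}/\hat p_j$, so that $0\le w_{ij}\le n$. The coordinates are independent under each product density in (2.1). Hence, for $f\in L_j$ and $g\in L_k$ with $k\ne j$,

$$\langle f,g\rangle_n=\frac1n\sum_i\Big\langle\int fK_{ij},\int gK_{ik}\Big\rangle=\Big\langle f,\ \frac1n\sum_iw_{ij}\int gK_{ik}\Big\rangle_n .$$

The integrals exist because $K_{ij}\le n\hat p_j$. It follows that

$$\hat\pi_jg=\frac1n\sum_iw_{ij}\int gK_{ik}=\int g(u)\frac{\hat p_{jk}(\cdot,u)}{\hat p_j(\cdot)}\,du .\tag{3.1}$$

Let $W_j$ be the real linear span of $w_{1j},\dots,w_{nj}$, and let $W=W_1+\dots+W_d$. For a finite-dimensional $U\subset L_2^{\mathbb R}(\hat p)$, let $U\otimes\mathbb H$ be the span of the maps $\phi b$ with $\phi\in U$ and $b\in\mathbb H$. An orthonormal basis of $U$ identifies this space isometrically with $\mathbb H^{\dim U}$, so it is closed.

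Define $N_j$ as the orthogonal complement of $W_j\otimes\mathbb H$ in $L_j$. By (3.1), $\hat\pi_j$ maps $L_k$ into $W_j\otimes\mathbb H$ for $k\ne j$. Therefore $N_j\perp L_k$, and we have proved the following proposition.

**PROPOSITION 3.1.** *Under (S₀), $N_j\perp L_k$ for all $j\ne k$, and*

$$S^{\mathbb H}(\hat p)=(W\otimes\mathbb H)+N_1+\dots+N_d,$$

*where the summands are closed and mutually orthogonal, and $\dim W\le nd$.*

### 3.2. Existence of B-SBF estimators

Let $\hat\rho$ be the norm of the restriction to $W$ of the operator $\hat T$ for $\mathbb H=\mathbb R$. Our main result contains Theorem 3.3 of [9]. The proofs of this and the remaining results are in the Appendix.

**THEOREM 3.1.** *Assume (S₀). Then:*

*(a) $S^{\mathbb H}(\hat p)$ is closed in $L_2^{\mathbb H}(\hat p)$;*

*(b) the norm of $\hat T$ on $S^{\mathbb H}(\hat p)$ equals $\hat\rho$, and $\hat\rho<1$;*

*(c) every $f\in S^{\mathbb H}(\hat p)$ is a sum of maps $f_j\in L_j$ with $\sum_j\|f_j\|_n^2\le(1-\hat\rho)^{-2}\|f\|_n^2$.*

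Part (a) gives Theorem 3.4 of [9].

**THEOREM 3.2.** *Under (S₀), the system (2.2)–(2.3) has a solution, and $\hat m$ is unique in $S^{\mathbb H}(\hat p)$. If $\hat p>0$ on $[0,1]^d$, then the components $\hat m_j$ are also unique.*

### 3.3. Convergence of B-SBF algorithm

Part (b) gives Theorem 3.5 of [9].

**THEOREM 3.3.** *Under (S₀), $\|\hat m-\hat m^{[r]}\|_n\le\hat\rho^{\,r}\|\hat m-\hat m^{[0]}\|_n$ for all $r\ge0$.*

For bounds that are uniform in $n$ we use the following condition, which is implied by condition (B) of [9].

**CONDITION (B).**

- (B1) $\mathrm E\|Y\|^2<\infty$.
- (B2) $p$ is bounded away from zero and infinity on $[0,1]^d$.
- (B3) $K$ is Lipschitz continuous and $\kappa:=\min\{\int_{-1}^0K,\int_0^1K\}>0$.
- (B4) $h_j\to0$ and $nh_jh_k/\log n\to\infty$ for all $j\ne k$.
- (B5) $\max_j\|\hat m_j^{[0]}\|_n$ is bounded by a nonrandom constant.

Bold letters denote tuples in $\mathcal H=L^2([0,1],\mathbb H)^d$, taken with Lebesgue measure. We write $(\cdot,\cdot)$ and $|\cdot|_2$ for the inner product and norm of $\mathcal H$, and $|\mathbf f|_1=\sum_j\int\|f_j\|$. For a bounded density $q$, define the self-adjoint operator $G_q=D_q+R_q$ by

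$$(D_q\mathbf f)_j=q_jf_j,\qquad (R_q\mathbf f)_j(x)=\sum_{k\ne j}\int\{q_{jk}(x,u)-q_j(x)q_k(u)\}f_k(u)\,du .$$

We write $\hat G,\hat D,\hat R$ when $q=\hat p$. Since $\int(G_q\mathbf f)_j=\int f_jq_j$, the equations (2.2) and the constraints (2.3) together are equivalent to

$$\hat G\hat{\mathbf m}=\mathbf y,\qquad \hat{\mathbf m}=(\hat m_1,\dots,\hat m_d),\quad y_j=\hat p_j(\tilde m_j-\bar Y).\tag{3.2}$$

**PROPOSITION 3.2.** *Assume (B2)–(B4). There are constants $\lambda,C>0$ and events $\mathcal E_n$, determined by the predictors, such that $P(\mathcal E_n)\to1$ and, on $\mathcal E_n$,*

$$\hat p_j\ge\lambda,\qquad\hat p_{jk}\le\lambda^{-1},\qquad(\mathbf f,\hat G\mathbf f)\ge\lambda|\mathbf f|_2^2\quad\text{for all }\mathbf f\in\mathcal H.\tag{3.3}$$

*Moreover, on $\mathcal E_n$, if $\mathbf f\in\mathcal H$ and $\hat G\mathbf f=\mathbf g$ at every point, then*

$$\|f_j(x)\|\le C\big(\|g_j(x)\|+|\mathbf g|_1\big)\qquad\text{for all }x\in[0,1]\text{ and all }j.\tag{3.4}$$

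In particular, the components $\hat m_j$ exist and are unique on $\mathcal E_n$. The next theorem contains Theorem 3.6 and Corollary 3.3 of [9].

**THEOREM 3.4.** *Under (B), there are constants $c>0$ and $\gamma\in(0,1)$ such that, with probability tending to one,*

$$\max_j\int\|\hat m_j-\hat m_j^{[r]}\|^2p_j\le c\gamma^r\quad\text{for all }r\ge0.$$

*For $r\ge1$, the same bound holds for $\max_j\sup_x\|\hat m_j(x)-\hat m_j^{[r]}(x)\|^2$.*

## 4. Asymptotic properties

### 4.1. Rates of convergence

The following is condition (C) of [9]. It implies (B1)–(B4).

**CONDITION (C).**

- (C1) $\mathrm E\|\epsilon\|^\alpha<\infty$ for some $\alpha>5/2$, and each $\mathrm E(\|\epsilon\|^2\mid X_j=\cdot)$ is bounded.
- (C2) Each $m_j:[0,1]\to\mathbb H$ is twice continuously differentiable.
- (C3) (B2) holds, and each $p_{jk}$ is $C^1$ on $[0,1]^2$.
- (C4) (B3) holds, and $\int_{-1}^1uK(u)\,du=0$.
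- (C5) $n^{1/5}h_j\to\alpha_j\in(0,\infty)$.

Let $I_j=[2h_j,1-2h_j]$. We first recover Theorem 4.1 of [9].

**THEOREM 4.1.** *Under (C), for each $j$:*

*(i) $\|\hat m_j(x)-m_j(x)\|$ is $O_p(n^{-2/5})$ for $x\in I_j$ and $O_p(n^{-1/5})$ for $x\in[0,1]\setminus I_j$;*

*(ii) the integral of $\|\hat m_j-m_j\|^2p_j$ is $O_p(n^{-4/5})$ over $I_j$ and $O_p(n^{-3/5})$ over $[0,1]$;*

*(iii) the supremum of $\|\hat m_j-m_j\|$ is $O_p(n^{-2/5}\sqrt{\log n})$ over $I_j$ and $O_p(n^{-1/5})$ over $[0,1]$.*

### 4.2. Asymptotic distribution and asymptotic independence

Put $\mu_2=\int_{-1}^1u^2K(u)\,du$ and $\nu=\int_{-1}^1K^2$. Define

$$\tilde\Delta_j(x)=\frac{\mu_2}{p_j(x)}\Big\{\alpha_j^2p_j'(x)m_j'(x)+\sum_{k\ne j}\alpha_k^2\int\partial_up_{jk}(x,u)\,m_k'(u)\,du\Big\}.$$

The bias is determined by the system

$$\Delta_j=\tilde\Delta_j-\sum_{k\ne j}\int\Delta_k(u)\frac{p_{jk}(\cdot,u)}{p_j(\cdot)}\,du,\qquad \int\Delta_jp_j=\beta_j:=\alpha_j^2\mu_2\int p_j'm_j'.\tag{4.1}$$

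Set $\Theta_j=\Delta_j+\frac12\alpha_j^2\mu_2m_j''$. Let $\sigma_{j,ll'}(x)=\mathrm E(\langle\epsilon,e_l\rangle\langle\epsilon,e_{l'}\rangle\mid X_j=x)$, and let $\Sigma_j(x)$ be the operator with matrix entries $\nu\,\sigma_{j,ll'}(x)/\{\alpha_jp_j(x)\}$. These are the bias and covariance of [9]. The next result is Theorem 4.3 of [9] without its additional condition (D).

**THEOREM 4.2.** *Under (C), the system (4.1) has a unique solution in $\mathcal H$. For almost every $x\in(0,1)^d$,*

$$\big(n^{2/5}\{\hat m_j(x_j)-m_j(x_j)\}\big)_{j=1}^d\ \xrightarrow{d}\ \big(\Theta_j(x_j)+Z_j\big)_{j=1}^d,$$

*where the $Z_j$ are independent centered Gaussian elements with covariance operators $\Sigma_j(x_j)$. Also, $n^{2/5}\{\hat m(x)-m(x)\}$ converges in distribution to $\sum_j\{\Theta_j(x_j)+Z_j\}$.*

**REMARK 4.1.** The exceptional null set cannot be removed, even when all $\sigma_{j,ll'}$ are continuous. Take $X$ uniform, $K$ the Epanechnikov kernel and

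$$\epsilon=\zeta\sum_{l\ge1}\phi\big(2^l(X_1-\tfrac12)\big)e_l,$$

where $\zeta$ is an independent random sign and $\phi\not\equiv0$ is continuous with support in $[1,2]$. Then $\Sigma_1(1/2)=0$. However, $n^{-3/5}\|\sum_iK_{i1}(1/2)\epsilon_i\|$ has a bounded fourth moment, and its second moment is bounded away from zero, as one sees from an $l$ with $h_1/8\le2^{-l}\le h_1/4$. So it does not tend to zero in probability. Thus the intermediate Theorem 4.2 of [9], which is stated at a prescribed point, needs a further assumption such as continuity of $\sum_l\sigma_{j,ll}$. We do not use that theorem.

## 5. Discussion

Theorem 3.1 uses only the fact that $\hat p$ is a finite mixture of product densities. The shape of the kernel and the dimension of the predictors play no role. It gives no bound on $\hat\rho$ that is uniform in $n$, which is why Proposition 3.2 is needed for the asymptotic results.

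Closedness of the population space $S^{\mathbb H}(p)$ is not used above. When $\iint p_{jk}^2/(p_jp_k)<\infty$ for all $j\ne k$, it follows from the usual compactness argument. For real tuples, $\|\sum_jf_j\|^2_{L^2(p)}$ is the quadratic form of the identity plus a Hilbert–Schmidt operator. It is therefore coercive on the orthogonal complement of its null space. Projecting each coordinate of an $\mathbb H$-valued tuple onto that complement leaves the sum unchanged. Parseval's identity then gives decompositions of controlled norm, and hence closedness.

## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$, the evaluation point or the sample.

### A.1. Proof of Theorem 3.1

(a) A finite orthogonal sum of closed subspaces is closed, so Proposition 3.1 applies.

(b) If $f\in N_j$, then the first $j-1$ factors of $\hat T$ fix $f$ and the $j$th annihilates it. So $\hat T$ vanishes on every $N_j$.

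Consider next the real case. By (3.1), each $\hat\pi_j$ maps $W$ into itself. Suppose that $\phi\in W$ and $\|\hat T\phi\|_n=\|\phi\|_n$. Pythagoras' theorem gives successively $\hat\pi_1\phi=0,\dots,\hat\pi_d\phi=0$. Thus $\phi\perp W$ and $\phi=0$. As $W$ is finite dimensional, $\hat\rho<1$.

By (3.1) again, $\hat T(\phi b)=(\hat T\phi)b$ for $\phi\in W$ and $b\in\mathbb H$. For $f\in W\otimes\mathbb H$, Parseval's identity gives

$$\|\hat Tf\|_n^2=\sum_l\|\hat T\langle f,e_l\rangle\|_n^2\le\hat\rho^{\,2}\|f\|_n^2,$$

with equality for a suitable $f=\phi e_1\neq0$. The orthogonality in Proposition 3.1 completes the proof of (b).

(c) By (a) and (b), there is $g_0\in S^{\mathbb H}(\hat p)$ with $(I-\hat T)g_0=f$ and $\|g_0\|_n\le\|f\|_n/(1-\hat\rho)$. Put $f_j=\hat\pi_jg_{j-1}$ and $g_j=g_{j-1}-f_j$. Both of the following sums telescope:

$$\sum_jf_j=g_0-\hat Tg_0=f,\qquad \sum_j\|f_j\|_n^2=\|g_0\|_n^2-\|g_d\|_n^2\le\|g_0\|_n^2.\qquad\square$$

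### A.2. Proofs of Theorems 3.2 and 3.3

Let $\tilde m(x)=\{n\hat p(x)\}^{-1}\sum_iY_i\prod_jK_{ij}(x_j)$ on $\{\hat p>0\}$. This map is bounded, and $\langle\tilde m,f\rangle_n=\langle\tilde m_j,f\rangle_n$ for $f\in L_j$. Hence $\hat\pi_j\tilde m=\tilde m_j$. By (3.1), the equations (2.2) say that $\hat\pi_j(\tilde m-\hat m)=0$ for all $j$. That is, $\hat m$ is the orthogonal projection of $\tilde m$ onto $S^{\mathbb H}(\hat p)$.

This projection exists and is unique by Theorem 3.1(a). Write it as a constant plus components satisfying (2.3). Since constants belong to $S^{\mathbb H}(\hat p)$, the constant is $\int\tilde m\hat p=\bar Y$. The right side of (2.2) selects versions of the components for which (2.2) holds at every point.

If $\hat p>0$, the differences $g_j$ of two solutions satisfy $\sum_jg_j(x_j)=0$ Lebesgue almost everywhere. By Fubini's theorem each $g_j$ is almost everywhere constant, and by (2.3) the constant is zero. This proves Theorem 3.2.

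If $f$ is the current fit, updating the $j$th component adds $\hat\pi_j(\tilde m-f)=\hat\pi_j(\hat m-f)$ to it. Hence $\hat m-\hat m^{[r]}=\hat T^r(\hat m-\hat m^{[0]})$, and Theorem 3.3 follows from Theorem 3.1(b). $\square$

### A.3. Proof of Proposition 3.2

We use Bernstein's inequality in the following form, a consequence of Theorem 3.4 in [12]. If $\xi_i$ are independent centered elements of $\mathbb H$ with $\|\xi_i\|\le B$ and $\sum_i\mathrm E\|\xi_i\|^2\le V$, then

$$P\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Bt/3}\Big).$$

Write $\mathbb P_n$ for the sample average.

**LEMMA A.1.** *Let $F_n(t)$, $t\in[0,1]^s$, be an $\mathbb H$-valued function of one observation, with Lipschitz constant $O(n^c)$ in $t$ for a fixed $c$. Suppose that $\|F_n(t)\|\le B_n$ and $\mathrm E\|F_n(t)\|^2\le v_n$, where $v_n\ge1/n$ and $B_n^2\log n=O(nv_n)$. Then*

$$\sup_t\|(\mathbb P_n-\mathrm E)F_n(t)\|=O_p\big(\sqrt{v_n\log n/n}\big).$$

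*Proof.* At each $t$, the level $M\sqrt{v_n\log n/n}$ is exceeded with probability at most $2n^{-M^2/(2+CM)}$. Take $M$ large and a union bound over a grid of mesh $n^{-c-1}$. The discretization error is $O(1/n)$. $\square$

**LEMMA A.2.** *If $q$ is a density with $a\le q\le1/a$ on $[0,1]^d$ for some $a>0$, then $(\mathbf f,G_q\mathbf f)\ge a^{d+2}|\mathbf f|_2^2$.*

*Proof.* Let $\operatorname{Var}_q(g)=\min_{b\in\mathbb H}\int\|g-b\|^2q$. Expanding the square gives

$$(\mathbf f,G_q\mathbf f)=\operatorname{Var}_q\Big(\sum_jf_j\Big)+\sum_j\Big\|\int f_jq_j\Big\|^2 .$$

We have $q\ge a^{d+1}\prod_jq_j$, and variances add under a product density. So the first term is at least $a^{d+1}\sum_j\operatorname{Var}_{q_j}(f_j)$. Since $a\le1$, the total is at least $a^{d+1}\sum_j\int\|f_j\|^2q_j\ge a^{d+2}|\mathbf f|_2^2$. $\square$

Now let $h_j\le1/2$. The denominator of $K_j$ lies in $[\kappa,1]$. Hence $K_j\le C/h_j$, the function $K_j(\cdot,v)$ has Lipschitz constant at most $C/h_j^2$, and

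$$\omega_j(u):=\int K_j(u,v)\,dv\in[\kappa,\kappa^{-1}].$$

By (B2), the density $\bar p=\mathrm E\hat p$ therefore satisfies the hypothesis of Lemma A.2 with $a$ independent of $n$. Lemma A.1 with $B_n=v_n=C/(h_jh_k)$ gives

$$\max_{j\ne k}\sup|\hat p_{jk}-\bar p_{jk}|=o_p(1).\tag{A.1}$$

The left side also bounds $\sup|\hat p_j-\bar p_j|$. When it is at most one, a constant multiple of it bounds the operator norm of $\hat G-G_{\bar p}$. Let $\mathcal E_n$ be the event that it is below a sufficiently small constant. Then (3.3) holds with $\lambda=a^{d+2}/2$.

On $\mathcal E_n$ the kernels of $\hat R$ are bounded, so

$$\sup_x\|(\hat R\mathbf f)_j(x)\|\le C|\mathbf f|_1.\tag{A.2}$$

If $\hat G\mathbf f=\mathbf g$, then $\hat G(\mathbf f-\hat D^{-1}\mathbf g)=-\hat R\hat D^{-1}\mathbf g$. By (3.3) and (A.2), $|\mathbf f-\hat D^{-1}\mathbf g|_2\le C|\mathbf g|_1$, and hence $|\mathbf f|_1\le C|\mathbf g|_1$. Applying (A.2) to $\hat p_jf_j=g_j-(\hat R\mathbf f)_j$ gives (3.4). $\square$

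### A.4. Proof of Theorem 3.4

Work on $\mathcal E_n$. Write $\hat R=A+A^*$, where $A$ contains the terms with $k<j$. Since all iterates satisfy (2.3), the errors $\mathbf f^r=\hat{\mathbf m}^{[r]}-\hat{\mathbf m}$ obey

$$(\hat D+A)\mathbf f^r+A^*\mathbf f^{r-1}=0.\tag{A.3}$$

With $\mathbf v=\mathbf f^{r-1}-\mathbf f^r$, this gives $\hat G\mathbf f^r=-A^*\mathbf v$ and $\hat G\mathbf f^{r-1}=(\hat D+A)\mathbf v$. Put $Q_r=(\mathbf f^r,\hat G\mathbf f^r)$. Then

$$Q_{r-1}-Q_r=\big(\mathbf v,(\hat D+A-A^*)\mathbf v\big)\ge\lambda|\mathbf v|_2^2,\qquad Q_r\le\lambda^{-1}|\hat G\mathbf f^r|_2^2\le C|\mathbf v|_2^2 .$$

Thus $Q_r\le\gamma Q_{r-1}$ for a constant $\gamma<1$.

By the Cauchy–Schwarz inequality, $|\mathbf y|_2^2\le C\,\mathbb P_n\|Y\|^2$. Hence (3.2), (B1) and (B5) bound $Q_0$ by a constant with probability tending to one. The first assertion follows from (3.3) and (B2). The second follows from the first and (A.3), because $A$ and $A^*$ also satisfy (A.2). $\square$

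### A.5. Expansion of the estimating equation

From now on assume (C), put $h=n^{-1/5}$ and work on $\mathcal E_n$. Define the noise term and the smoothed target by

$$\eta_j(x)=\frac1n\sum_iK_{ij}(x)\epsilon_i,\qquad m_j^*(u)=\frac1{\omega_j(u)}\int K_j(u,v)m_j(v)\,dv .$$

For $u\in I_j$ we have $K_j(u,v)=K_{h_j}(u-v)$. Taylor's formula therefore gives, uniformly,

$$m_j^*-m_j=O(h)\ \text{ on }[0,1],\qquad m_j^*-m_j=\tfrac12h_j^2\mu_2m_j''+o(h^2)\ \text{ on }I_j.\tag{A.4}$$

Put $\tau_j=p_j(\tilde\Delta_j-\sum_{k\ne j}\beta_k)$. With $r_{jk}(t,v)=p_{jk}(t,v)-p_j(t)p_k(v)$, this reads

$$\tau_j(x)=\mu_2\Big\{\alpha_j^2p_j'(x)m_j'(x)+\sum_{k\ne j}\alpha_k^2\int\partial_ur_{jk}(x,u)\,m_k'(u)\,du\Big\}.$$

**LEMMA A.3.** *There are nonrandom, uniformly bounded maps $\tau_{nj}$, converging to $\tau_j$ at each point of $(0,1)$, such that uniformly on $[0,1]$*

$$\hat G(\hat{\mathbf m}-\mathbf m^*)=\boldsymbol\eta+h^2\boldsymbol\tau_n+o_p(h^2).$$

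*Proof.* Put

$$\psi_j(u,v)=K_j(u,v)\{m_j(v)-m_j^*(u)\},\qquad b_j(v)=\int\psi_j(u,v)\,du .$$

Then $\|\psi_j\|\le ChK_j$ and $\|b_j\|\le Ch$. The choice of $m_j^*$ ensures that $\int\psi_j(u,v)\,dv=0$ for every $u$, including points near the boundary. Hence, for $w\in C^1[0,1]$,

$$h^{-2}\int\psi_j(u,v)w(v)\,dv=h^{-2}\int\psi_j(u,v)\{w(v)-w(u)\}\,dv .\tag{A.5}$$

The norm of (A.5) is at most $C\sup|w'|$ for all $u$. For fixed $u\in(0,1)$, substitute $v=u-h_js$ and use (A.4). This shows that (A.5) converges to $\alpha_j^2\mu_2w'(u)m_j'(u)$, uniformly over any family of $w$ with uniformly bounded, equicontinuous derivatives.

Now insert (1.1) in (3.2) and use $\int m_k^*K_{ik}=m_k(X_{ik})-b_k(X_{ik})$. The terms $m_k(X_{ik})$ with $k\ne j$ cancel, and the $j$th entry of $\hat G(\hat{\mathbf m}-\mathbf m^*)-\boldsymbol\eta$ at $x$ equals

$$\mathbb P_n\psi_j(x,X_j)+\sum_{k\ne j}\Big[\mathbb P_n\{K_j(x,X_j)b_k(X_k)\}-\hat p_j(x)\,\mathbb P_nb_k(X_k)\Big]-\hat p_j(x)\,\mathbb P_n\{\epsilon+m_j(X_j)\}.$$

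The last term is $O_p(n^{-1/2})=o_p(h^2)$. Lemma A.1, with $B_n=C$ and $v_n=Ch$, replaces the first two averages by their means with uniform error $O_p(h^3\sqrt{\log n})$. Also, $(\mathbb P_n-\mathrm E)b_k=O_p(n^{-1/2})$, and $\mathrm E\,b_k(X_k)=O(h^2)$ by (A.5). So (A.1) replaces $\hat p_j\mathbb P_nb_k$ by $\bar p_j\mathrm E\,b_k$ with uniform error $o_p(h^2)$. What remains is

$$h^2\tau_{nj}(x):=\int\psi_j(x,v)p_j(v)\,dv+\sum_{k\ne j}\int K_j(x,t)\Big[\iint\psi_k(u,v)r_{jk}(t,v)\,dv\,du\Big]dt .$$

Apply (A.5) with $w=p_j$ and with $w=r_{jk}(t,\cdot)$. This shows that $\tau_{nj}$ is uniformly bounded. By dominated convergence in $u$, the bracket divided by $h^2$ converges, uniformly in $t$, to the continuous map $\alpha_k^2\mu_2\int\partial_ur_{jk}(t,u)m_k'(u)\,du$. Hence $\tau_{nj}(x)\to\tau_j(x)$ for $x\in(0,1)$. $\square$

### A.6. Proof of Theorem 4.1

By (C1), $\mathrm E\|\eta_j(x)\|^2\le C/(nh)=Ch^4$ for all $x$. Hence $|\boldsymbol\eta|_2$ and $|\boldsymbol\eta|_1$ are $O_p(h^2)$. Lemma A.3, (3.4) and (A.4) give, uniformly in $x\in[0,1]$,

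$$\|\hat m_j(x)-m_j(x)\|\le C\|\eta_j(x)\|+Ch\,1(x\notin I_j)+O_p(h^2).$$

This proves (i) and (ii), since $[0,1]\setminus I_j$ has length $O(h)$.

For (iii), it suffices to show that $\sup_x\|\eta_j(x)\|=O_p(h^2\sqrt{\log n})$. Put $t_n=h^{-2}/\sqrt{\log n}$ and $\epsilon'=\epsilon\,1(\|\epsilon\|\le t_n)$. Since $\alpha>5/2$, we have $nP(\|\epsilon\|>t_n)\to0$, so we may replace every $\epsilon_i$ by $\epsilon_i'$. The mean introduced by this truncation satisfies

$$\|\mathrm E\,K_j(x,X_j)\epsilon'\|\le t_n^{-1}\mathrm E\,K_j(x,X_j)\|\epsilon\|^2\le Ch^2\sqrt{\log n}.$$

Lemma A.1, with $B_n=Ct_n/h$ and $v_n=C/h$, bounds the centered part by the same order. $\square$

### A.7. Proof of Theorem 4.2

*The bias.* We have $\int\tau_j=\beta_j$ and $\int(G_p\boldsymbol\Delta)_j=\int\Delta_jp_j$. So (4.1) is equivalent to $G_p\boldsymbol\Delta=\boldsymbol\tau$. By Lemma A.2, the self-adjoint operator $G_p$ is invertible, and the solution exists and is unique. We take its continuous version $\Delta_j=\{\tau_j-(R_p\boldsymbol\Delta)_j\}/p_j$.

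*Linearization.* Put $\mathbf f=h^{-2}(\hat{\mathbf m}-\mathbf m^*-\hat D^{-1}\boldsymbol\eta)-\boldsymbol\Delta$. By Lemma A.3 and (A.1), uniformly on $[0,1]$,

$$\hat G\mathbf f=(\boldsymbol\tau_n-G_{\bar p}\boldsymbol\Delta)-h^{-2}\hat R\hat D^{-1}\boldsymbol\eta+o_p(1).$$

In the interior, $\bar p_j\to p_j$ and $\bar p_{jk}\to p_{jk}$ pointwise and boundedly. Hence the first term tends to $\boldsymbol\tau-G_p\boldsymbol\Delta=0$ pointwise and boundedly on $(0,1)$.

Next, $(\hat R\hat D^{-1}\boldsymbol\eta)_j(x)=n^{-1}\sum_ia_{ij}(x)\epsilon_i$, with real weights that depend only on the predictors. Since $\int K_{ik}=1$, the bounds (3.3) give $|a_{ij}|\le C$. Conditioning on the predictors yields

$$\mathrm E\big\{1_{\mathcal E_n}\|(\hat R\hat D^{-1}\boldsymbol\eta)_j(x)\|^2\big\}\le C/n=o(h^4)\quad\text{uniformly in }x.$$

Thus $\hat G\mathbf f$ is $o_p(1)$ both in $|\cdot|_1$ and at each fixed $x\in(0,1)$. By (3.4), $f_j(x)=o_p(1)$. With (A.4) and $\hat p_j(x)=p_j(x)+o_p(1)$, we obtain

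$$n^{2/5}\{\hat m_j(x)-m_j(x)\}=\Theta_j(x)+h^{-2}\eta_j(x)/p_j(x)+o_p(1)\quad\text{for every }x\in(0,1).\tag{A.6}$$

*The Gaussian limit.* Choose each $x_j\in(0,1)$ to be a Lebesgue point, with finite value, of all $\sigma_{j,ll'}$, of $\sum_l\sigma_{j,ll}$ and of $\mathrm E(\|\epsilon\|^\alpha\mid X_j=\cdot)$. These are countably many integrable functions, so almost every $x$ qualifies.

Write $h^{-2}\eta_j(x_j)/p_j(x_j)=\sum_i\xi_{ij}$, where $\xi_{ij}=h^3K_{ij}(x_j)\epsilon_i/p_j(x_j)$. The Lebesgue point property and the continuity of $p_j$ give

$$n\,\mathrm E\langle\xi_{1j},e_l\rangle\langle\xi_{1j},e_{l'}\rangle\to\langle\Sigma_j(x_j)e_l,e_{l'}\rangle,\qquad n\,\mathrm E\|\xi_{1j}\|^2\to\operatorname{tr}\Sigma_j(x_j)<\infty.\tag{A.7}$$

In particular, $\Sigma_j(x_j)$ is nonnegative and of trace class, so $Z_j$ exists.

Let $A_j=\{|X_j-x_j|\le h_j\}$. Then $\mathrm E\|\epsilon\|^\alpha1_{A_j}=O(h)$, and $P(A_j\cap A_k)=O(h^2)$ for $k\ne j$. Consequently $n\,\mathrm E\|\xi_{1j}\|^\alpha=O(h^{2\alpha-4})\to0$, and Hölder's inequality gives

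$$n\,\mathrm E\|\xi_{1j}\|\|\xi_{1k}\|\le Ch^{-1}\mathrm E\|\epsilon\|^21_{A_j\cap A_k}=O(h^{1-2/\alpha})\to0 .$$

Let $P_M$ be the projection onto the span of $e_1,\dots,e_M$. By Lyapunov's theorem and the Cramér–Wold device, $(P_M\sum_i\xi_{ij})_j$ converges in distribution to $(P_MZ_j)_j$, with independent $Z_j$. By (A.7),

$$\lim_{n\to\infty}\mathrm E\Big\|(I-P_M)\sum_i\xi_{ij}\Big\|^2=\sum_{l>M}\langle\Sigma_j(x_j)e_l,e_l\rangle,$$

which tends to zero as $M\to\infty$. The standard approximation theorem for weak convergence ([2], Theorem 3.2) now gives $(\sum_i\xi_{ij})_j\xrightarrow{d}(Z_j)_j$. With (A.6), this proves the joint limit. The last assertion follows by summing over $j$, since $\bar Y-m_0=O_p(n^{-1/2})$. $\square$
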